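# Hearing the Number of Roles in Network Ensembles

Claude

*Autonomous unpublished manuscript*

**Summary.** Networks drawn from planted partition models can be classified by their spectra if the structure matrices of the models have different eigenvalues. We ask whether a large ensemble can replace this precondition. For roles placed evenly on a ring, a single network reveals whether there are $k$ roles or more. If only eigenvalues are recorded, with an arbitrarily small normal error, then $n^{\Theta(k)}$ networks with $n$ vertices are necessary and sufficient. The lower bound follows from a general total variation estimate for the entire spectrum.

## 1.1 Introduction

Brandes, Lerner, Nagel, and Nick [2] group the members of a network ensemble by role structure while retaining only the spectrum vector of each network. Their guarantee requires that the expected adjacency matrices have different spectra. When this fails, the spectra of the sampled networks may still differ in distribution, because random fluctuations depend on more than the expected eigenvalues. An ensemble offers repeated observations from which such a difference could be learned. How many networks does this take?

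We show that no fixed power of the number $n$ of vertices is enough. Place $k$ equally frequent roles evenly on a circle, and join two actors with probability $\frac12+\alpha\cos(\text{angle between their roles})$. One network suffices to tell this model from a ring with more roles. If eigenvalues are measured with normal errors of any fixed standard deviation $\eta\in(0,1]$, then the number of spectra needed lies between

$$n^{k/8-1-o(1)}\qquad\text{and}\qquad n^{2k-4+o(1)}.$$

More generally, suppose that all actors have the same degree variance and that two models agree in the common-neighbor densities of fewer than $m$ actors. We prove that their measured spectra have total variation distance at most $n^{1+o(1)}(n\eta^6)^{-m/8}$. The bound covers every function of all $n$ measured eigenvalues, and it allows $\eta$ to tend to zero.

The closest earlier results are limit theorems for the large eigenvalues of block models [10] and for linear eigenvalue statistics [8], and tests based on the latter [1]. They describe finitely many statistics to leading order and give no such bound for large ensembles. Cospectral graphons are studied in [7], and Vershik asked whether the spectra of samples determine a metric measure space (see [12]). These works do not address the number of samples. Our proof uses Lindeberg's replacement principle, as does the four moment theorem [11]. There, however, corresponding entries have matching moments, whereas here even their means differ. Matching the moments of a latent distribution is a standard source of lower bounds for mixtures (see, e.g., [13]).

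Sect. 1.2 defines the model and Sect. 1.3 sets up the comparison. The general bound is proved in Sect. 1.4. Sect. 1.5 gives the upper bound and two applications.

## 1.2 A Network Ensemble Model with Measured Spectra

We use the planted partition model of [2]. Roles may be unoccupied, so that two models can share one matrix of edge probabilities.

**Definition 1.** *Let $R$ be a finite set of roles, $P$ a symmetric $R\times R$ matrix with entries in $(0,1)$, and $q$ a rational probability vector on $R$. In the model $\mathcal G(n,P,q)$ exactly $nq_a$ vertices have role $a$. Distinct vertices with roles $a$ and $b$ are joined independently with probability $P_{ab}$.*

Throughout, $P$, $q$, and $q'$ are fixed, and $n$ runs through the multiples of a common denominator $s$ of $q$ and $q'$. We exclude the probabilities zero and one, since blow-ups of cospectral graphs would be trivial examples.

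**Definition 2.** *The vectors $q$ and $q'$* agree below order $m$ *if*

$$\sum_{a\in R}(q_a-q'_a)\,P_{ab_1}\cdots P_{ab_j}=0\qquad\text{for all } j<m \text{ and } b_1,\dots,b_j\in R .$$

*The pair $(P,q)$ is* balanced *if neither $p_0=P_{aa}$ nor $\sigma^2=\sum_b q_bP_{ab}(1-P_{ab})$ depends on $a\in R$.*

The first condition says that $j<m$ actors with prescribed roles have asymptotically the same share of common neighbors in both models.

**Definition 3.** *Let $0<\eta\le1$. The* measured spectrum *of a symmetric matrix is obtained in one of two ways.*

1. *Add independent $\mathcal N(0,\eta^2)$ errors to the eigenvalues and sort the results.*
2. *Add $\eta\Gamma$ to the matrix and take the exact ordered spectrum. Here $\Gamma$ is symmetric with independent centered normal entries, of variance one above the diagonal and two on it.*

All results hold for both versions. In the second version with, say, $\eta=n^{-1/7}$, rounding the entries recovers the adjacency matrix with high probability. Information is then lost only in passing to the spectrum.

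The problem we consider is the following.

> Given the measured spectra of $N$ independent networks, all drawn from $\mathcal G(n,P,q)$ or all drawn from $\mathcal G(n,P,q')$, decide which model was used.

Our lower bound will also apply to the clustering of mixed ensembles considered in [2].

## 1.3 Comparison Method

### 1.3.1 Intuition

We turn one model into the other by exchanging $s$ vertices at a time. The spectrum consists of a few *outliers* of order $n$ and a *bulk* of width of order $\sqrt n$. An exchange barely moves the outliers, since the old and new vertices agree in their first two moments. It also barely changes the bulk as seen at resolution $\eta$, since the models are balanced.

The acceptance probability of any test can therefore be expanded in the edges of the exchanged vertices, with terms that shrink by a power of $n$ as their degree grows. Terms of degree less than $m$ have the same expectation before and after the exchange. The main work is to justify this expansion for an arbitrary test.

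### 1.3.2 Method

Until the end of Sect. 1.4, $(P,q)$ is balanced and $q,q'$ agree below order $m\ge3$. Let $M$ be the adjacency matrix plus $p_0I$, and let $\lambda(M)$ be its ordered spectrum. Unmarked norms are Euclidean norms or the associated operator norms.

Fix a measurable test $\phi\colon\mathbb R^n\to[0,1]$. Let $f(x)$ be the expectation of $\phi$ at the measured spectrum of $\operatorname{diag}(x)-p_0I$. Then the test accepts a random network with probability $\mathbb E f(\lambda(M))$; for the second kind of measurement this uses the orthogonal invariance of $\Gamma$. The function $f$ is symmetric. It is the convolution of a $[0,1]$-valued function with a normal density of covariance $\eta^2I$ or $2\eta^2I$. Hence it extends to an entire function with

$$|f(x)|\le\exp\big(\|\operatorname{Im}x\|^2/(2\eta^2)\big),\qquad x\in\mathbb C^n. \tag{1.1}$$

Divide the vertices into $n/s$ batches of size $s$. In the $i$-th *hybrid*, the first $i$ batches have role proportions $q'$ and the others have proportions $q$. Given the roles, write $M=\overline M+W$ with $\overline M=\mathbb EM$. Agreement in orders one and two has two consequences, valid in every hybrid.

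- The variances in each row of $W$ sum to $\omega^2=n\sigma^2-p_0(1-p_0)$.
- The non-zero eigenvalues of $\overline M/n$ are the same $r$ fixed numbers.

To see the latter, let $\tilde q$ be the overall proportions and $P^+$ the pseudoinverse of $P$. The eigenvalues in question are the non-zero eigenvalues of $P\operatorname{diag}(\tilde q)$, and hence of $P^+P\operatorname{diag}(\tilde q)P$. This last matrix does not depend on the hybrid.

Now fix two consecutive hybrids, and let $U$ be the batch in which they differ. We assign the roles within $U$ in uniformly random order, which does not affect the law of the spectrum. Write

$$M=\begin{pmatrix}M_U&\Xi^{\mathrm T}\\ \Xi&M_0\end{pmatrix}.$$

The law of $M_0$ is the same in both hybrids. An *attachment* is a choice of zero/one values for the vertex pairs that meet $U$. In the *degree* of a polynomial in the attachment, entries of $\Xi$ count once and entries of $M_U$ count twice.

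The bound to be proved is trivial unless $n\eta^6\ge n^{8/m}$, so we assume this. Fix $0<\varepsilon<1/(2m)$, choose $h\sim n^{-\varepsilon}\eta$ such that $4\omega/h$ is an integer, and set

$$y=n^{-2\varepsilon}\eta,\qquad \delta=n^{\varepsilon-1/4}y^{-1/2},\qquad \theta=\delta/h\sim n^{3\varepsilon}(n\eta^6)^{-1/4},$$

$$J=\lfloor (m-1)/2\rfloor,\qquad L=\lceil (m+2)/\varepsilon\rceil .$$

For large $n$ we have

$$y\ge n^{-1/6},\qquad n^{\varepsilon-1/6}=o(h),\qquad h\le\eta,\qquad n^{-1/4}/h\le\theta=o(1). \tag{1.2}$$

Implied constants may depend on $P,q,q',m,\varepsilon$, but not on $n$, $\eta$, $\phi$, or the hybrid.

## 1.4 Evidence from Perturbation and Approximation Theory

We begin with the reason for approximating by polynomials.

**Theorem 1.** *A polynomial of degree less than $m$ in the attachment has the same expectation in both hybrids.*

*Proof.* The variables are zero or one, so we may take the polynomial to be multilinear. Given the roles, its expectation is obtained by substituting edge probabilities. Let $x_u$ be the row of $P$ belonging to the role of $u\in U$. The probability of an edge from $u$ to a vertex outside $U$ is a coordinate of $x_u$. The probability of an edge $\{u,u'\}$ inside $U$ is $x_uP^+x_{u'}^{\mathrm T}$.

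Averaging over the order of the roles thus gives a symmetric polynomial of ordinary degree less than $m$ in the vectors $x_u$. By inclusion–exclusion over coinciding indices, this is a polynomial in the sums $\sum_u\pi(x_u)$, where $\pi$ ranges over monomials of degree less than $m$. These sums agree by Def. 2. □

Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law on $[-2,2]$. It satisfies $|m_{\rm sc}|\le1$ and $1/m_{\rm sc}(z)=-z-m_{\rm sc}(z)$. Let $\gamma_i/\omega$ be the $i/n$-quantile of this law. An event has *overwhelming probability* if it fails with probability $O(n^{-D})$ for every $D$. We need the following case of the local semicircle law and eigenvalue rigidity.

**Theorem 2 ([6, Theorems 2.1 and 2.2]).** *Let $W$ be symmetric with zero diagonal. Suppose that its entries above the diagonal are independent, centered, and bounded by one, and that their variances are bounded away from zero. Suppose also that the variances in each row sum to $\omega^2$. For every $\varepsilon'>0$, with overwhelming probability,*

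$$|\lambda_i(W)-\gamma_i|\le n^{\varepsilon'-1/6}\min(i,n+1-i)^{-1/3},$$

$$\big|\omega\,[(W-z)^{-1}]_{ii}-m_{\rm sc}(z/\omega)\big|\le n^{\varepsilon'-1/4}(\operatorname{Im}z)^{-1/2}$$

*for all $i$ and all $z$ with $|\operatorname{Re}z|\le3\omega$ and $n^{-1/6}\le\operatorname{Im}z\le1$.*

(The spectral gap of the variance matrix required in [6] follows from the lower bound on its off-diagonal entries.)

Put $\gamma=(\gamma_1,\dots,\gamma_{n-r})$ and

$$G_0=(M_0-z)^{-1},\qquad \Sigma(z)=M_U-z-\Xi^{\mathrm T}G_0\Xi,\qquad E(z)=\frac{m_{\rm sc}(z/\omega)}{\omega}\,\Sigma(z)-I .$$

For fixed $M_0$, the matrix $E(z)$ is a polynomial of degree two in the attachment. Let $\overline\Xi$ be the expectation of $\Xi$ given the roles. By agreement in order two, $\overline\Xi\,\overline\Xi^{\mathrm T}$ depends neither on the hybrid nor on the order of the roles in $U$.

**Corollary 1.** *There are constants $c,C>0$ such that, in both hybrids, the following hold with overwhelming probability.*

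*(a) $M_0$ has $r$ eigenvalues of modulus at least $cn$, and all others have modulus at most $C\sqrt n$.*

*(b) The ordered vector $\beta$ of the $n-r$ eigenvalues of $M$ of smallest modulus satisfies $\|\beta-\gamma\|_4\le n^{\varepsilon-1/6}$.*

*(c) $\|V^{\mathrm T}(\Xi\Xi^{\mathrm T}-\overline\Xi\,\overline\Xi^{\mathrm T})V\|\le n^{1/2+\varepsilon}$, where the columns of $V$ are orthonormal eigenvectors for the $r$ large eigenvalues of $M_0$.*

*(d) $\|E(z)\|\le\delta$ whenever $|\operatorname{Re}z|\le3\omega$ and $y\le\operatorname{Im}z\le1$.*

*Proof.* Fix the roles and apply Theorem 2 with $\varepsilon'=\varepsilon/2$. Let $\widehat M_0$ be $M_0$ padded with zeros to size $n$. Then $\|\widehat M_0-\overline M\|=O(\sqrt n)$, and Weyl's inequality gives (a). By interlacing, $\lambda_i(W)\le\beta_i\le\lambda_{i+r}(W)$. This gives (b), because $\sum_i i^{-4/3}$ converges. Hoeffding's inequality, conditional on $M_0$, gives $\|V^{\mathrm T}(\Xi-\overline\Xi)\|\le n^{\varepsilon/2}$ and hence (c).

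For (d), let $V_\perp$ contain the remaining eigenvectors of $M_0$, padded with zeros where needed. By the above, $\|V_\perp^{\mathrm T}\overline M\|=O(\sqrt n)$. Any column $b$ of $\overline M$ equals $\overline M(\overline M^{+}b)$, and $\|\overline M^{+}b\|=O(n^{-1/2})$. Thus $\|V_\perp^{\mathrm T}\overline\Xi\|=O(1)$. Together with (a), this shows that $G_0\overline\Xi$ and $\overline\Xi^{\mathrm T}G_0\overline\Xi$ have norm $O(1/y)$.

The difference $(\widehat M_0-z)^{-1}-(W-z)^{-1}$ has bounded rank and norm at most $2/y$. Theorem 2 therefore yields, for $u\in U$,

$$\sum_{w\notin U}\operatorname{Var}(\Xi_{wu})\,(G_0)_{ww}=\omega\, m_{\rm sc}(z/\omega)+O\big(n^{\varepsilon/2+1/4}y^{-1/2}\big).$$

It also yields $\|G_0\|_F^2=\operatorname{Im}\operatorname{tr}G_0/\operatorname{Im}z=O(\sqrt n/y)$. These estimates concern $M_0$ alone, so we may condition on it.

By the Hanson–Wright inequality [9], a quadratic form in independent bounded centered variables is, with overwhelming probability, within $n^{\varepsilon/2}$ times its Frobenius norm of its mean. We apply it to the terms quadratic in $\Xi-\overline\Xi$, and Hoeffding's inequality to the linear terms. This gives

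$$\Xi^{\mathrm T}G_0\Xi=\omega\, m_{\rm sc}(z/\omega)\,I+O\big(n^{\varepsilon/2+1/4}y^{-1/2}\big).$$

The equation for $m_{\rm sc}$ now gives $\|E(z)\|=o(\delta)$ for each $z$. A union bound over a polynomially fine grid covers all $z$, since $E$ has a polynomially bounded Lipschitz constant. □

From now on we fix a matrix $M_0$ satisfying (a), and call an attachment *typical* if (b)–(d) hold. This notion is the same for both hybrids. By Weyl's inequality, every attachment gives $M$ exactly $r$ outliers, with the same signs as those of $M_0$.

We next describe the bulk at resolution $h$. Cover $[-2\omega,2\omega]$ by adjacent cells of length $h$, with the first and last centered at $\mp2\omega$. Let $\mathcal S$ be the span of those B-splines of degree $L$ on the corresponding uniform grid that are non-zero on some cell. Its elements are $C^{L-1}$ functions supported in $[-3\omega,3\omega]$. For $g\in\mathcal S$ put $\|g\|^2=\sum_{i\le n-r}g(\gamma_i)^2$.

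**Theorem 3.** *For $g\in\mathcal S$, $0\le j<L$, and $\|x-\gamma\|_\infty<h/2$,*

$$\sum_i g^{(j)}(x_i)^2=O(h^{-2j}\|g\|^2),\qquad \|g\|_{L^1}=O(\|g\|),\qquad \|g^{(L)}\|_{L^2}=O(h^{-L}\|g\|).$$

*Proof.* Let $n_\Delta$ be the number of coordinates of $\gamma$ in a cell $\Delta$. Up to $O(1)$, it is $n$ times the semicircle mass of $\Delta/\omega$. Hence $n_\Delta=\Omega((n^{1/6}h)^{3/2})$, which tends to infinity, and adjacent cells have comparable counts. Moreover $\sum_\Delta h^2/n_\Delta=O(1)$, because the reciprocal of the semicircle density is integrable over $[-2,2]$.

Let $g_\Delta=\max_\Delta|g|$. By the Remez inequality, the part of $\Delta$ where $|g|<\tau g_\Delta$ has length $O(\tau^{1/L}h)$. It consists of at most $L+1$ intervals. On each cell the semicircle density is at most a constant times its average. So for a small constant $\tau$, this part contains at most half of the $n_\Delta$ points. It follows that

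$$\sum_\Delta n_\Delta g_\Delta^2=O(\|g\|^2).$$

The B-splines that are non-zero on $\Delta$ form a basis of the polynomials of degree at most $L$ there. Their coefficients in $g$ are therefore $O(g_\Delta)$. This gives the first and third claims. It also gives $\|g\|_{L^1}=O(\sum_\Delta hg_\Delta)$, and the second claim follows by Cauchy–Schwarz. □

We may thus identify $\mathcal S$ with a Euclidean subspace of $\mathbb R^{n-r}$ via $g\mapsto(g(\gamma_i))_i$. For $\|x-\gamma\|_\infty<h/2$, define $T(x)\in\mathcal S$ by

$$\langle T(x),g\rangle=\sum_i\int_{\gamma_i}^{x_i}g\qquad(g\in\mathcal S).$$

Theorem 3 and Cauchy–Schwarz give

$$\|D^jT\|=O(h^{1-j})\quad(1\le j\le L),\qquad \|D^2T[b,b]\|=O(\|b\|_4^2/h). \tag{1.3}$$

They also give $\|DT(x)a-a\|=O(\|a\|\,\|x-\gamma\|_\infty/h)$ for $a\in\mathcal S$. Choose a constant $0<c_0<1/8$ such that this is at most $\|a\|/2$ whenever $\|x-\gamma\|_\infty\le4c_0h$.

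Suppose that $\|x-\gamma\|_\infty<c_0h$ and that $w\in\mathcal S$ satisfies $\|w-T(x)\|<c_0h$. By the contraction principle there is a unique $a(x,w)\in\mathcal S$ of norm at most $3c_0h$ with

$$T\big(x+a(x,w)\big)=w .$$

Implicit differentiation and (1.3) show that the $j$-th derivatives of $a$ have norm $O(h^{1-j})$ for $1\le j\le L$.

To show that the test sees the bulk essentially only through $T$, we use Favard's interpolation theorem and the Jackson-type estimate for splines.

**Theorem 4 ([4]; [5, Chap. XII]).** *Suppose that data at finitely many distinct real points have all divided differences of order $L$ bounded by $K$. Then they have an interpolant $g_0$ whose $(L-1)$-th derivative is Lipschitz with constant $C_LK$. On the union of the cells, any such $g_0$ is uniformly within $C'_LKh^L$ of an element of $\mathcal S$. The constants depend only on $L$.*

**Corollary 2.** *Let $\beta$ and $\beta^*$ satisfy the bound in (b), and suppose that $\|T(\beta)-T(\beta^*)\|=o(h)$. Then for all $\mu\in\mathbb R^r$,*

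$$f(\beta,\mu)=f\big(\beta^*+a(\beta^*,T(\beta)),\,\mu\big)+O(n^{-m}).$$

*Proof.* Let $x$ have distinct coordinates with $\|x-\gamma\|_\infty\le4c_0h$, and put $v_i=\partial_if(x,\mu)$. Take any $L+1$ coordinates, say the first ones, and replace them by the roots of

$$\prod_{i\le L+1}(z-x_i)-\zeta .$$

Since $f$ is symmetric, its value becomes an entire function of $\zeta$. The derivative at zero is

$$\sum_{i\le L+1}\frac{v_i}{\prod_{j\le L+1,\,j\ne i}(x_i-x_j)},$$

which is the divided difference of the data $(x_i,v_i)$ at these points. For $|\zeta|\le\eta^{L+1}$, every root is within $\eta$ of some $x_i$. By (1.1) and Cauchy's estimate, the divided difference is $O(\eta^{-L-1})$.

Theorem 4 now provides $g\in\mathcal S$ with $v_i=g(x_i)+O(n^{-\varepsilon L}/\eta)$ for all $i$. If $DT(x)b=0$, then $\sum_ig(x_i)b_i=0$, and so

$$\Big|\sum_iv_ib_i\Big|=O\big(n^{1/2-\varepsilon L}\|b\|/\eta\big). \tag{1.4}$$

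Since $DT(x)$ is onto, its kernel varies continuously with $x$. Hence (1.4) also holds when coordinates coincide.

Let $x_t=(1-t)\beta^*+t\beta$ for $0\le t\le1$. By (1.2) and (1.3),

$$\|T(x_t)-T(\beta)\|\le\|T(\beta^*)-T(\beta)\|+O(\|\beta-\beta^*\|_4^2/h)=o(h).$$

Thus $x_t+a(x_t,T(\beta))$ is a path from $\beta^*+a(\beta^*,T(\beta))$ to $\beta$ on which $T$ is constant. Its length is $O(\|\beta-\beta^*\|)=O(n^{1/4}h)$. Integrating (1.4) along it proves the claim. □

We can now carry out the expansion.

**Theorem 5.** *For every $M_0$ satisfying (a) there is a polynomial $Q$ of degree less than $m$ in the attachment such that*

$$f(\lambda(M))=Q+O(\theta^{J+1})$$

*for all typical attachments, and $|Q|\le n^{O(1)}$ for all attachments.*

*Proof.* We may assume that a typical attachment exists. Fix one, and mark its quantities by a star.

Call a function $X$ of the attachment, with values in a normed space, *expandable* if

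$$X=X_1+\dots+X_J+O(\theta^{J+1})$$

on typical attachments. Here $X_j$ must be a polynomial of degree at most $2j$ that is $O(\theta^j)$ on typical attachments and $n^{O(1)}$ on all attachments. Suppose that the derivatives of a map $\Phi$ of orders $1,\dots,J+1$ are $O(1)$ on a ball of constant radius about zero. Then $\Phi(X)-\Phi(0)$ is expandable whenever $X$ is. Indeed, substitute into Taylor's formula and collect terms by the sum of their indices.

*The bulk.* We show that $(T(\beta)-T(\beta^*))/h$ is expandable. Let $\xi(x)$ be the number of eigenvalues of $M$ up to $x$ minus the corresponding number for $M^*$. By interlacing $|\xi|\le s$, so $\|\xi\|_{L^2}=O(\sqrt n)$. The outliers cancel on $[-3\omega,3\omega]$. Hence, for $g\in\mathcal S$,

$$\langle T(\beta)-T(\beta^*),g\rangle=-\int g\,\xi .$$

Let $\Pi_y$ be convolution with the Poisson kernel, whose Fourier multiplier is $e^{-y|t|}$. For $\|g\|=1$, Theorem 3 gives

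$$\|(1-\Pi_y)^Lg\|_{L^2}\le y^L\|g^{(L)}\|_{L^2}=O(n^{-\varepsilon L}).$$

Expanding the power, we obtain

$$\int g\,\xi=\sum_{l=1}^L(-1)^{l-1}\binom Ll\int g\;\Pi_{ly}\xi+O(n^{-m-1}). \tag{1.5}$$

For $\operatorname{Im}z>0$, the matrices $M-z$, $M_0-z$, and $\Sigma(z)$ have negative definite imaginary parts. With principal logarithms,

$$\operatorname{tr}\log(M-z)=\operatorname{tr}\log(M_0-z)+\operatorname{tr}\log\Sigma(z).$$

This holds because both sides are holomorphic, their exponentials agree by the Schur complement formula, and their difference vanishes as $z\to\mathrm i\infty$.

The number $\omega/m_{\rm sc}(z/\omega)$ and the eigenvalues of $\Sigma(z)$ all lie in the lower half-plane. Therefore

$$\operatorname{tr}\log\Sigma=s\log(\omega/m_{\rm sc})+\operatorname{tr}\log(I+E).$$

Subtract the starred identity and take imaginary parts. For $|x|\le3\omega$ and $z=x+\mathrm ily$, we get

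$$\Pi_{ly}\xi(x)=\frac1\pi\sum_{j\ge1}\frac{(-1)^j}{j}\operatorname{Im}\operatorname{tr}\big(E(z)^j-E^*(z)^j\big).$$

The $j$-th term is a polynomial of degree at most $2j$. By (d), it is at most $2s\delta^j$ in modulus on typical attachments. For $j\le J$ it is $n^{O(1)}$ on all attachments, since $\|G_0\|\le1/y$. Insert the series into (1.5), and use $\|g\|_{L^1}=O(1)$ and $\delta^j/h\le\theta^j$. The estimates are uniform in $g$, so $(T(\beta)-T(\beta^*))/h$ is expandable. In particular $\|T(\beta)-T(\beta^*)\|=O(\theta h)=o(h)$.

*The outliers.* In an orthonormal basis that begins with the padded columns of $V$, write

$$M=\begin{pmatrix}\Lambda&B\\ B^{\mathrm T}&H\end{pmatrix}.$$

Here $\Lambda$ is fixed, $\|\Lambda^{-1}\|=O(1/n)$, and $\|B\|,\|H\|=O(\sqrt n)$. The $r\times r$ matrix $K_j=BH^jB^{\mathrm T}$ is a polynomial of degree at most $2j+2$. Consider the equation

$$Z=\Lambda+\sum_{j\ge0}K_jZ^{-j-1}. \tag{1.6}$$

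Its right side maps a ball of sufficiently large constant radius about $\Lambda$ into itself, with Lipschitz constant $O(1/n)$. Let $Z$ be the fixed point and put $Y=\sum_jH^jB^{\mathrm T}Z^{-j-1}$. Then

$$M\begin{pmatrix}I\\Y\end{pmatrix}=\begin{pmatrix}I\\Y\end{pmatrix}Z .$$

So the eigenvalues of $Z$ are the outliers of $M$. Moreover, conjugation by $(I+Y^{\mathrm T}Y)^{1/2}=I+O(1/n)$ makes $Z$ real symmetric.

Put $\kappa_j=(K_j-K_j^*)/n^{j+1}$. Since $K_0=V^{\mathrm T}\Xi\Xi^{\mathrm T}V$, property (c) gives $\kappa_0=O(n^{\varepsilon-1/2})$. For $1\le j<J$ we have $\kappa_j=O(n^{-j/2})$. By (1.2), $\kappa_j/h=O(\theta^{j+1})$ in both cases. Hence $(\kappa_0,\dots,\kappa_{J-1})/h$ is expandable.

Replacing $K_j$ by $K_j^*$ in (1.6) for all $j\ge J$ changes the fixed point by $O(n^{-J/2})=O(h\theta^{J+1})$. After this replacement, the contraction argument applies to all complex $\kappa_0,\dots,\kappa_{J-1}$ of norm at most one. Thus $Z-Z^*$ becomes a bounded holomorphic function of them that vanishes at zero. By Cauchy's estimates and the composition rule, $(Z-Z^*)/h$ is expandable.

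*The test.* The map $(x,Z)\mapsto f(x,\operatorname{spec}Z)$ is entire, because $f$ is symmetric. By the Bauer–Fike theorem, the eigenvalues of any complex $Z$ lie within $2\|Z-Z^*\|$ of the real axis. By (1.1), the map is therefore $O(1)$ for $\|\operatorname{Im}x\|\le\eta$ and $\|Z-Z^*\|\le2\eta$. For real $x$ and $\|Z-Z^*\|\le\eta$, its $j$-th derivatives are thus $O(\eta^{-j})$. Consequently

$$\Phi(w,F)=f\big(\beta^*+a(\beta^*,T(\beta^*)+hw),\ \operatorname{spec}(Z^*+hF)\big)$$

has bounded derivatives up to order $J+1$ on a ball of constant radius. By Corollary 2,

$$f(\lambda(M))=\Phi\Big(\frac{T(\beta)-T(\beta^*)}h,\ \frac{Z-Z^*}h\Big)+O(n^{-m})$$

on typical attachments. Both arguments are expandable, $n^{-m}\le\theta^{J+1}$, and $2J<m$. The composition rule gives $Q$. □

Summing over the exchanges yields the main result.

**Theorem 6.** *Let $(P,q)$ be balanced and let $q,q'$ agree below order $m\ge3$. For every $\varepsilon_0>0$, all sufficiently large $n$, and all $0<\eta\le1$, the measured spectra of $\mathcal G(n,P,q)$ and $\mathcal G(n,P,q')$ have total variation distance at most*

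$$n^{1+\varepsilon_0}\,(n\eta^6)^{-m/8}.$$

*Proof.* Consider two consecutive hybrids. Take $Q$ from Theorem 5, with $Q=0$ if $M_0$ violates (a). The attachment is independent of $M_0$, so by Theorem 1 the expectation of $Q$ is the same in both hybrids. By Corollary 1 and Theorem 5, each hybrid satisfies $\mathbb E|f(\lambda(M))-Q|=O(\theta^{J+1})$.

There are $n/s$ exchanges, and $J+1\ge m/2$. The acceptance probabilities of $\phi$ in the two models therefore differ by

$$O(n\theta^{m/2})=O\big(n^{1+3\varepsilon m/2}(n\eta^6)^{-m/8}\big),$$

uniformly in $\phi$. It remains to choose $\varepsilon$ small enough. □

**Corollary 3.** *Under the same assumptions, let $N\le n^{-1-\varepsilon_0}(n\eta^6)^{m/8}$ for some fixed $\varepsilon_0>0$. Any two assignments of $N$ independent networks to the two models give ensembles of measured spectra at total variation distance $o(1)$.*

*Proof.* Apply Theorem 6 with $\varepsilon_0/2$, and use the subadditivity of total variation for product measures. □

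The output of any clustering algorithm based on these spectra, including that of [2], thus has asymptotically the same law whatever the true clusters are.

## 1.5 Evidence from Prespecified Role Graphs

A simple test shows that the exponent in Corollary 3 cannot in general grow faster than linearly in $m$.

**Theorem 7.** *Let $P$ have constant diagonal $p_0$, let $q,q'$ agree below order $m\ge3$, and suppose that*

$$\sum_{a,b}q_aq_bP_{ab}^m\ne\sum_{a,b}q'_aq'_bP_{ab}^m .$$

*If $N/n^{2m-4}\to\infty$, then $N$ measured spectra identify the model with probability tending to one.*

*Proof.* The $j$-th cumulant $c_j(p)$ of a Bernoulli variable is a polynomial of degree $j$ in its mean $p$, with leading coefficient $(-1)^{j-1}(j-1)!$. The number $e$ of edges has $j$-th cumulant

$$\frac{n^2}2\sum_{a,b}q_aq_b\,c_j(P_{ab})-\frac n2\,c_j(p_0).$$

For $j<m$ we may replace $q$ by $q'$, one index at a time. So the moments of $e$ below order $m$ agree in the two models, while the $m$-th moments differ by $\Theta(n^2)$.

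Let $S$ be the sum of the squared measured eigenvalues. Its mean $\overline S$ is the same in both models. Given the graph, $S$ is the squared norm of a vector of length $\sqrt{2e}$ plus isotropic normal noise, of variance at most two, in at most $n^2$ dimensions. Hence $\mathbb E[(S-\overline S)^m\mid e]$ is a monic polynomial of degree $m$ in $2e$, the same in both models. Also $\mathbb E(S-\overline S)^{2m}=O(n^{2m})$, since $2e$, the cross term, and the squared noise each fluctuate by $O(n)$ in $L^{2m}$.

The ensemble average of $(S-\overline S)^m$ thus has standard deviation $O(n^m/\sqrt N)$, and its two possible means are $\Theta(n^2)$ apart. Chebyshev's inequality completes the proof. □

### 1.5.1 Roles on a Ring

Fix $0<\alpha<1/2$. The *$k$-ring* has $k$ equally frequent roles, given by the multiples of the angle $2\pi/k$, and $P_{ab}=\frac12+\alpha\cos(a-b)$.

**Corollary 4.** *Fix $3\le k<l$ and $0<\eta\le1$. One network distinguishes the $k$-ring from the $l$-ring with probability tending to one. So do $N$ measured spectra if $N/n^{2k-4}\to\infty$. If $N\le n^{k/8-1-\varepsilon_0}$ for a fixed $\varepsilon_0>0$, no test based on measured spectra is asymptotically better than guessing.*

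*Proof.* Let $R$ be the union of the two sets of angles. On either ring, the average of a trigonometric polynomial of degree less than $k$ equals its average over the circle. Hence the models agree below order $k$ and are balanced with $\sigma^2=\frac14-\frac{\alpha^2}2$. The averages of $P_{ab}^k$ differ by $2(\alpha/2)^k$. Corollary 3 and Theorem 7 give the claims about spectra.

For a single network, consider the homomorphism density of $K_{2,k}$, which converges in probability to its value in the role graph. Expand each cosine into exponentials. The limit becomes a sum of positive terms, one for each assignment of flows in $\{0,\pm1\}$ to the edges such that the net flow at every vertex is divisible by the number of roles. For $l$ roles all net flows must vanish. For $k$ roles we may also send one unit along each of the $k$ paths between the two vertices of degree $k$. So the limits differ. □

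### 1.5.2 Maximum Degree

The hidden difference can be as plain as the maximum degree. We borrow the parity gadget of [3]. Let $R=\{0,1\}^m\cup\{1,\dots,m\}$ with $m\ge3$. Set $P_{xi}=P_{ix}=2/3$ if $x_i=1$, and let all other entries be $1/3$. Each role $i$ has proportion $1/(2m)$. The remaining half of the vertices is spread evenly over the strings with an even number of zeros under $q$, and over those with an odd number under $q'$.

**Corollary 5.** *The maximum degree divided by $n$ converges in probability to $\frac12$ under $q$ and to $\frac12-\frac1{6m}$ under $q'$. Nevertheless, for fixed $\eta$ and $\varepsilon_0>0$, ensembles of at most $n^{m/8-1-\varepsilon_0}$ measured spectra from the two models are at total variation distance $o(1)$.*

*Proof.* Every edge has variance $2/9$, and any $m-1$ coordinates of a string are uniformly distributed in both models. So Corollary 3 applies. A string with $j$ zeros has expected degree $(\frac12-\frac j{6m})n+O(1)$, and a role $i$ has expected degree $\frac5{12}n+O(1)$. Hoeffding's inequality gives the limits. □

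## 1.6 Conclusion

Repeated observation can make up for cospectral role graphs, but the required ensemble may grow like a power of $n$ whose exponent is linear in the number of roles. For rings we determined this exponent up to a constant factor. Its exact value remains open, as do unbalanced models and errors below $n^{-1/6}$.

We make no claim of indistinguishability for exact eigenvalues of unweighted graphs, and do not expect one to hold. Almost all graphs are determined by their spectrum together with that of their complement [14]. If typical planted partition graphs are determined by the spectrum alone, then one exact spectrum identifies the model. Theorem 6 shows that such information would not survive even a vanishing measurement error.

## References

1. D. Banerjee and Z. Ma. Optimal hypothesis testing for stochastic block models with growing degrees. arXiv:1705.05305, 2017.
2. U. Brandes, J. Lerner, U. Nagel, and B. Nick. Structural trends in network ensembles. In *Complex Networks*, Studies in Computational Intelligence 207. Springer, 2009.
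3. J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.
4. C. de Boor. How small can one make the derivatives of an interpolating function? *Journal of Approximation Theory*, 13:105–116, 1975.
5. C. de Boor. *A Practical Guide to Splines*. Springer, revised edition, 2001.
6. L. Erdős, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Advances in Mathematics*, 229(3):1435–1515, 2012.
7. J. Hladký, D. Iľkovič, J. León, and X. Shu. On cospectral graphons. arXiv:2411.13229, 2024.
8. Y. Li and Y. Xu. On fluctuations of global and mesoscopic linear statistics of generalized Wigner matrices. arXiv:2001.08725, 2020.
9. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.
10. M. Tang. The eigenvalues of stochastic blockmodel graphs. arXiv:1803.11551, 2018.
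11. T. Tao and V. Vu. Random matrices: Universality of local eigenvalue statistics. *Acta Mathematica*, 206:127–204, 2011.
12. A. M. Vershik, G. A. Veprev, and P. B. Zatitskii. Dynamics of metrics in measure spaces and scaling entropy. arXiv:2311.14550, 2023.
13. Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4):1981–2007, 2020.
14. Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.
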